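# Sampling Noise Lets Policy Gradient Learn Long-Term Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Agent State-Markov Policy Gradient (ASMPG) algorithm of Kar et al. (2026) acquires long-term memory. In our tasks the agent sees a cue and $L$ random letters, and is rewarded only if its last action equals the output of a fixed automaton. Examples are delayed recall, parity and permutation tracking. From any bounded initialization, exact gradient ascent with bounded stepsizes stays at chance level for $e^{\Omega(L)}$ iterations. We prove that ASMPG, with polylogarithmically many independent runs, reaches a near-optimal policy in polynomially many episodes. Progress is governed by the sum of the *squared* stepsizes. For stepsizes $L^{-2}k^{-r}$, the cost changes from polynomial to exponential exactly at $r=1/2$. For binary recall and parity, a single run with two agent states succeeds in polynomial time with probability $1-\delta$, and the degree of the polynomial must grow as $\delta\to0$.

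## 1 Introduction

Many sequential decisions depend on something observed long before. An agent in such a non-Markovian decision process (NMDP) must learn what to remember as well as how to act. Kar et al. (2026) learn both from reward. Their algorithm, ASMPG, samples a finite agent state from a trainable kernel and applies a REINFORCE update to that kernel and to the control policy. They prove convergence to stationarity, identify the variance of the update as a limitation, and propose reducing it.

Stationarity says little when the delay is long. A kernel whose probabilities are bounded away from zero forgets at a geometric rate. If reward requires remembering for $L$ steps, the gradient is exponentially small in $L$, so the initial policy is already almost stationary. This raises a question: *would ASMPG learn long-term memory faster if its variance were removed?*

We show that it would become exponentially slower. Since the agent state is sampled, each episode perturbs the logits of the memory kernel even when the expected update is negligible. The logits diffuse, and the kernel becomes nearly deterministic. Such a kernel can carry information across the whole delay, and the gradient then becomes useful.

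### 1.1 Main contributions

**Noise is necessary.** With any unbiased gradient estimator, the return stays at chance level for exponentially long unless enough variance has accumulated (Theorem 1). This covers exact gradients, and also ASMPG with the finite-time stepsize schedules of Kar et al.

**Noise is sufficient.** For a general class of automaton tasks, unmodified tabular ASMPG reaches return $1-1/L$ with probability $(\log L)^{-O(1)}$ once its squared stepsizes sum to a polynomial in $L$ (Theorem 2). This gives a sharp threshold for the decay of the stepsizes.

**One run suffices for binary tasks.** For recall and parity, ASMPG reaches and keeps a near-optimal policy in polynomial time with probability $1-\delta$. We bound the degree of the polynomial above and below by powers of $1/\delta$ (Theorem 3).

### 1.2 Related work

Gradient methods for stochastic finite-state controllers go back to Meuleau et al. (1999), who also compared stochastic and exact gradients experimentally. Al-Hafez et al. (2024) develop a related estimator for stateful policies. The obstacle behind Theorem 1 is well known. Bengio and Frasconi (1995) showed that long-range credit vanishes in Markovian models unless the transitions are nearly deterministic. Existing remedies change the starting point or the model. Aberdeen and Baxter (2002) impose sparse transitions, and Baumgartner et al. (2026) initialize the memory by prediction. We know of no earlier guarantee, polynomial in the delay, for learning such memory from reward with a uniform initialization.

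The closest work on the role of noise concerns bandits and small models. McCracken et al. (2020) analyze policy gradient as a random walk on parameters, and Chung et al. (2021) show that baselines affect learning in ways that variance does not explain. Mei et al. (2024) prove asymptotic global convergence of the gradient bandit for every constant stepsize. They use the fact that softmax updates slow down near deterministic policies, as we do. Li et al. (2023) give an exponential lower bound for exact softmax policy gradient in MDPs. In supervised learning, Abbe and Sandon (2020) separate stochastic from noisy full-batch gradient descent with specially constructed networks. Our product test functions follow the classical use of harmonic functions for walks in cones (see Denisov and Wachtel, 2015).

**Notation.** The constants $c,C>0$ may change between lines. They may depend on the fixed task, the number of agent states and the bound on the initial logits. They do not depend on $L$ or on the stepsizes. All statements are for sufficiently large $L$.

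## 2 Long-delay non-Markovian decision process

Fix disjoint finite sets $\Xi$ of *cues* and $\Sigma$ of *letters*, with full-support distributions $\mu$ and $q$. Fix a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Finally, fix a finite automaton with state set $\mathcal Q$, start map $\iota:\Xi\to\mathcal Q$, transition map $T:\mathcal Q\times\Sigma\to\mathcal Q$ and output map $\omega:\mathcal Q\to\mathcal A$.

An episode has $H=L+1$ steps. The observations $O_1\sim\mu$ and $O_2,\dots,O_H\sim q$ are independent and unaffected by the actions. The automaton starts in $\iota(O_1)$, reads the $L$ letters, and outputs $A^\star$. The only reward arrives at step $H$. It is $R=1$ if the agent's action $A_H$ equals $A^\star$, and $R=-1$ otherwise.

**Assumption 1.** The transition graph of the automaton is strongly connected. The answer $A^\star$ is uniform on $\mathcal A$ and independent of $O_{2:H}$.

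The optimal return is $1$, while a policy that ignores the cue earns $J_0=2/|\mathcal A|-1$.

**Remark.** Take $\mathcal Q=\Xi=\mathcal A$, with $\mu$ uniform and $\iota,\omega$ the identity. The assumption holds whenever the letters act as permutations generating a transitive group. This includes parity, modular counting, and following a ball through random shuffles of five cups. Recall of the cue through distractors is also covered: take $\mathcal Q=\mathbb Z_m$, let every letter add $1$, and set $\omega(s)=s-L$. Only $m$ automata arise in this way, so the constants are uniform in $L$.

### 2.1 Agent state and ASM policies

An Agent State-Markov (ASM) policy has a state space $\mathcal S$ of size $n$. From a fixed pair $(S_0,A_0)=(s_0,a_0)$, it samples
$$S_t\sim\nu(\cdot\mid S_{t-1},A_{t-1},O_t),\qquad A_t\sim\phi(\cdot\mid S_t).$$
Both kernels are tabular softmax kernels, shared across time. We call each conditional distribution a *row*, and each of its outcomes an *entry*. Entry $e$ has logit $\theta_e$ and probability $p_e$. The objective is $J(\theta)=\mathbb E_\theta R$. ASMPG plays one episode and updates
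$$\theta_{k+1}=\theta_k+\alpha_kRZ,\qquad Z=\sum_{t=1}^H\nabla_\theta\log\big[\nu(S_t\mid S_{t-1},A_{t-1},O_t)\,\phi(A_t\mid S_t)\big].$$

The update preserves the sum of the logits in each row, and we normalize these sums to zero. We assume $\|\theta_1\|_\infty\le B$ for a fixed $B$, which allows the uniform policy $\theta_1=0$. Stepsizes are positive and deterministic, and we write
$$V_K=\sum_{k=1}^K\alpha_k^2 .$$

### 2.2 Convergence guarantees

**Theorem 1 (Noise is necessary).** *Under Assumption 1 there are $c,C>0$ with the following property. Let $\theta_{k+1}=\theta_k+\alpha_kg_k$, where, given the past, $g_k$ has mean $\nabla J(\theta_k)$ and total variance at most $\sigma^2$. If $\sum_{k\le K}\alpha_k\le e^{cL}$, then*
$$\mathbb P\Big(\max_{k\le K+1}J(\theta_k)>J_0+e^{-cL}\Big)\le4\sigma^2V_K .$$
*For ASMPG, this probability is also at most $C\exp(-c/(H^2V_K))$.*

For exact gradients the probability is zero. More generally, dividing the variance by a factor multiplies the necessary size of $V_K$ by that factor. Our main result is a converse.

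**Theorem 2 (Noise is sufficient).** *Suppose Assumption 1 holds and $n\ge|\mathcal Q|+1$. There is $C$ such that, if*
$$\alpha_k\le L^{-2},\qquad V_K\ge L^C,\qquad \sum_{k\le K}\alpha_k\le e^{L^{1/3}},$$
*then the ASMPG iterates satisfy*
$$\mathbb P\Big(\max_{k\le K+1}J(\theta_k)\ge1-1/L\Big)\ge(\log L)^{-C}.$$

The proofs are in Appendices A and B. For Theorem 2, we divert one transition of the optimal controller into a spare absorbing state. The resulting controller forgets, so diffusion can approach it without interference from the gradient. The diverted transition is then repaired, and during this repair the gradient points the right way.

**Corollary (Stepsize threshold).** *In the setting of Theorem 2, let $\alpha_k=L^{-2}k^{-r}$ with $r\ge0$ fixed.*

*(a) If $r<1/2$, make $\lceil(\log L)^C\log(1/\delta)\rceil$ independent runs of $\lceil L^{(C+4)/(1-2r)}\rceil$ episodes each. With probability at least $1-\delta$, some iterate has return at least $1-1/L$.*

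*(b) If $r\ge1/2$, a run exceeds $J_0+e^{-cL}$ within $e^{cL}$ episodes with probability at most $e^{-\Omega(L)}$.*

*Proof.* In (a), $V_K\ge L^{-4}K^{1-2r}\ge L^C$. In (b), $V_K\le L^{-4}(1+\log K)=O(L^{-3})$. ∎

**Remark.** The finite-time schedules of Kar et al. are $\alpha_k=O(H^{-7/2}K^{-1/2})$ and $\alpha_k=O(H^{-3}k^{-1/2})$. Both give $V_K=O(L^{-5})$ for $K\le e^{cL}$, so conclusion (b) holds for them too.

## 3 Binary long-delay non-Markovian decision process

Now let $\Xi=\mathcal A=\{\pm1\}$, let $\mu$ be uniform, and let $|\Sigma|\ge2$. For a fixed map $\chi:\Sigma\to\{\pm1\}$, set
$$A^\star=O_1\prod_{t=2}^H\chi(O_t).$$
This is recall through distractors when $\chi\equiv1$, and parity when $\chi$ takes both values. Here $J_0=0$, so the reward is already centered at chance level.

We use the smallest possible memory, $\mathcal S=\{\pm1\}$. In this section the kernel $\nu(\cdot\mid s,o)$ does not take the previous action as an input. Both $\nu$ and $\phi$ are learned. Theorem 1 holds for this parameterization with the same proof.

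**Theorem 3 (A single run).** *Fix $\lambda\ge2$ and run ASMPG with $\alpha_k=L^{-\lambda}$. There are $c,C>0$, depending only on $q$, such that the following hold.*

*(a) For each $\delta\in(0,1)$ and all large $L$, with probability at least $1-\delta$,*
$$J(\theta_k)\ge1-1/L\qquad\text{for every }k\ge L^{\lambda(2/\delta)^C}.$$

*(b) For each $b\ge1$ and all large $L$, with probability at least $1/(30b^2)$,*
$$|J(\theta_k)|\le e^{-c\sqrt L}\qquad\text{for every }k\le L^b.$$

See Appendix C for the proof. By part (b), failure probability $\delta$ in a single run requires degree $\Omega(\delta^{-1/2})$. Independent runs instead give failure probability $\delta$ at a fixed degree, with $O(\log(1/\delta))$ repetitions.

## 4 Conclusion

On long-delay tasks, the sampling noise of ASMPG is what makes memory learnable in polynomial time. Removing the noise, or using small stepsizes that decay as fast as $k^{-1/2}$, makes the cost exponential.

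These results describe this algorithm on automata of fixed size. The tasks themselves can also be solved by enumerating deterministic controllers. Our exponents are large, and that of Theorem 2 grows rapidly with $n$. We have not proved a single-run, high-probability guarantee for general automata, or an upper bound for neural parameterizations.

## Appendix A. Properties of softmax ASM policies

**Moments.** Let $N_e\le H$ be the expected number of uses, in one episode, of the row containing $e$. The score $Z_e$ is the sum of $\mathbf 1\{e\text{ is drawn}\}-p_e$ over these uses. Thus $|Z_e|\le H$ and $\mathbb E[RZ]=\nabla J$.

The summands are martingale differences. Hence $F=\mathbb E[ZZ^\top]$ is block diagonal, with block $N(\operatorname{diag}p-pp^\top)$ for each row. Since $R^2=1$, one update satisfies
$$\mathbb E\,\Delta(\theta_e^2)=2\alpha\theta_e\,\partial_eJ+\alpha^2F_{ee}.\tag{1}$$
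Also $p_e\le e^{\theta_e}$, because the largest logit in a row is nonnegative.

**Flat regions.** Let $\mathbb P_\theta$ denote the probability of a trajectory. Then $\nabla^2J=\mathbb E[R(ZZ^\top+\nabla^2\log\mathbb P_\theta)]$. The matrix $-\nabla^2\log\mathbb P_\theta$ is positive semidefinite with mean $F$, so $\|\nabla^2J\|_2\le2H$. Taylor's formula with a step of length $\sqrt\varepsilon$ gives
$$|J-J_0|\le\varepsilon\le1\text{ on the unit ball around }\theta\quad\Longrightarrow\quad\|\nabla J(\theta)\|_2\le(H+2)\sqrt\varepsilon.\tag{2}$$

**Forgetting.** Define $P_o(s,s')=\sum_a\phi(a\mid s)\nu(s'\mid s,a,o)$ and $r_a(s)=2\phi(a\mid s)-1$. Let the row vector $v_\xi$ be the law of $S_1$ given $O_1=\xi$. Assumption 1 gives $\mathbb E[r_{A^\star}\mid O_{2:H}]=J_0\mathbf 1$. Therefore, for any fixed distribution $v$ on $\mathcal S$,
$$J-J_0=\mathbb E\big[(v_{O_1}-v)P_{O_2}\cdots P_{O_H}\,r_{A^\star}\big].\tag{3}$$
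We also use Doeblin's bound: a stochastic matrix with a column bounded below by $\varepsilon$ contracts the $\ell_1$ norm of zero-sum row vectors by the factor $1-\varepsilon$.

**Proof of Theorem 1.** Within distance $2$ of $\theta_1$, all probabilities are bounded below by a constant. By (3) and Doeblin's bound, $|J-J_0|\le e^{-\Omega(L)}$ there. By (2), for a suitable $c$, both $|J-J_0|$ and $2\|\nabla J\|_2$ are at most $e^{-cL}$ on the unit ball around $\theta_1$.

Until the iterates leave this ball, the terms $\alpha_k\nabla J(\theta_k)$ have total norm at most $1/2$. Leaving therefore requires the martingale $\sum_k\alpha_k(g_k-\nabla J(\theta_k))$ to reach norm $1/2$. Kolmogorov's maximal inequality gives the first bound. For ASMPG each coordinate has increments at most $2H\alpha_k$, and the maximal Azuma inequality gives the second. ∎

## Appendix B. Results related to long-delay NMDPs

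### B.1 The objective near two deterministic controllers

Identify $\mathcal Q$ with a subset of $\mathcal S$, choose $\bot\in\mathcal S\setminus\mathcal Q$, and extend $\omega$ arbitrarily to $\mathcal S$. Define a deterministic controller $\pi^\star$ as follows. It plays $\omega(s)$ in state $s$ and moves to $\iota(\xi)$ on cue $\xi$. On letter $o$, it moves from $s\in\mathcal Q$ to $T(s,o)$, and from every other state to $\bot$. Its return is $1$.

Take a spanning forest of the transition graph rooted at $\iota(\Xi)$. It has fewer than $|\mathcal Q|$ edges, so some transition $(s^\circ,o^\circ)$ lies outside it. Call this transition the *gate*, and call $\nu(\cdot\mid s^\circ,\omega(s^\circ),o^\circ)$ the *gate row*. Let $e_+$ and $e_-$ be the entries of this row that lead to $T(s^\circ,o^\circ)$ and to $\bot$. Write $p=p_{e_-}$.

Let $\pi^0$ be $\pi^\star$ with $e_+$ replaced by $e_-$. It can reach every state of $\mathcal Q\cup\{\bot\}$. Call a row *main* if $\pi^0$ uses it with positive probability. Let $W$ be the set of entries chosen by neither controller, and let $W_0\subseteq W$ consist of those in main rows.

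**Lemma 1.** *Fix $c_0>0$. Suppose every row except the gate row gives probability at least $c_0$ to its $\pi^\star$-entry.*

*(a) If $p\ge L^{-1/2}$, then $\|\nabla J\|_2\le\zeta:=e^{-c\sqrt L}$.*

*(b) Suppose $L^{-3}\le p\le L^{-1/2}$ and $p_e\le L^{-8}$ for all $e\in W_0$. Then $D:=\partial_{e_+}J>0$, and*
$$|\partial_eJ|\le D/L\quad(e\in W),\qquad|\partial_eJ|\le L^5p_eD\quad(\text{all }e).$$

*Proof.* (a) Under $\pi^0$, the state $\bot$ is absorbing and reachable from every state. Concatenating words therefore gives a fixed word that sends all states to $\bot$. Each of the resulting paths uses $e_-$ at most once. Hence the product of the matrices $P_o$ along this word has its $\bot$-column bounded below by $cp$.

Split the letters into blocks of the length of this word. Each block equals the word with constant probability, independently of the others. By (3), $|J-J_0|\le2e^{-cpL}$. On the unit ball around $\theta$, probabilities change by bounded factors, so the same bound holds with another $c$. Now apply (2).

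(b) Let $M$ be the transition matrix of the automaton under a random letter, with the weight of the gate multiplied by $1-p$. It is irreducible, with Perron root $\rho\in[1-p,1]$. Let $Mh=\rho h$ with $h>0$ and $\max h=1$. Strong connectivity gives $h\ge(q_{\min}/2)^{|\mathcal Q|}$. Extend $h$ by $h(\bot)=0$ and by $h=1$ on the remaining states.

Put $\bar P=\sum_oq(o)P_o$. For $s\in\mathcal Q\cup\{\bot\}$, the hypothesis on $W_0$ gives $\bar Ph(s)\le\rho h(s)+CL^{-8}$. For the other states, $\bar Ph(s)\le1-c_0\le\rho h(s)$.

On zero-sum row vectors, use the norm $\|v\|_h=\sum_{s\ne\bot}h(s)|v(s)|$. Since $vP_o=\sum_{s\ne\bot}v(s)[P_o(s,\cdot)-P_o(\bot,\cdot)]$, we obtain
$$\sum_oq(o)\|vP_o\|_h\le(\rho+CL^{-8})\|v\|_h.\tag{4}$$

View $J$ as a polynomial in $p$ and $(p_e)_{e\in W}$, with each $\pi^\star$-entry receiving the remaining mass of its row. Write $G_e=\partial J/\partial p_e$ for these variables, and set $G_e=0$ for $\pi^\star$-entries. Differentiate (3) by the product rule. A differentiated $P_o$ is bounded and has zero row sums, and (4) applies to each undifferentiated factor. So the first and second partial derivatives of $J$ are $O(L\rho^L)$ and $O(L^2\rho^L)$. These bounds persist as the coordinates in $W_0$ are decreased to zero.

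When those coordinates are zero, only main rows are used. If $U$ counts the automaton's uses of the gate, then
$$J=1-2\,\mathbb E\big[(1-(1-p)^U)\,\mathbf 1\{A^\star\ne\omega(\bot)\}\big].$$
By Assumption 1, some walk of length $L$ leads from a start state $\iota(\xi)$ to a state $s'$ with $\omega(s')\ne\omega(\bot)$. In a strongly connected graph, the endpoints of a walk determine its length modulo the period. Every large length in that residue class is attained by a walk through any prescribed edge. Hence, for a constant $j$, every walk of length $L-j$ from $\iota(\xi)$ extends to one of length $L$ that uses the gate and ends in $s'$. It follows that
$$-G_{e_-}=2\,\mathbb E\big[U(1-p)^{U-1}\mathbf 1\{A^\star\ne\omega(\bot)\}\big]\ge c\,(M^{L-j}\mathbf 1)(\iota(\xi))\ge c\rho^L.$$
At the same point, $G_e=0$ for $e\in W\setminus W_0$.

Restoring the coordinates in $W_0$ changes each $G_e$ by $O(L^{-6}\rho^L)$. The chain rule reads $\partial_eJ=p_e(G_e-\sum_{e'}p_{e'}G_{e'})$, where the sum is over the row of $e$. It gives
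$$D\ge cL^{-3}\rho^L,\qquad|\partial_eJ|\le CLp_e\rho^L\quad(\text{all }e),\qquad|\partial_eJ|\le CL^{-6}\rho^L\quad(e\in W).$$
These inequalities imply (b). ∎

### B.2 Proof of Theorem 2

We follow the run through $|W_0|+1$ stages, each with an *active* entry $f$. There is one early stage for each $f\in W_0$, with goal $\theta_f\le-9\log L$. In the last stage $f=e_+$, and the goal is $p\le L^{-3}$.

For a stage that starts at $\theta'$, define
$$g_e=1+\theta'_e-\theta_e,\qquad e\in W_+:=W\cup\{e_+\},$$
except that $g_{e_+}=1+\theta_{e_+}-\theta'_{e_+}$ in the last stage. The stage is *won* if its goal is reached while all $g_e$ have stayed positive.

**Claim.** *Suppose the earlier stages were won and $\|\theta'\|_\infty\le b\log L$ for a constant $b\ge1$. With conditional probability at least $(\log L)^{-O(1)}$, the stage is won, uses squared stepsizes of total $L^{O(1)}$, and ends with $\|\theta\|_\infty=O(\log L)$.*

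The claim implies the theorem. The number of stages is constant, so with probability at least $(\log L)^{-C}$ all are won before the squared stepsizes sum to $L^C$. Each won stage raises a logit in $W$ by less than $1$. At the end, therefore, $p\le L^{-3}$ and $p_e\le e^{\theta_e}\le L^{-8}$ on $W_0$. The policy deviates from $\pi^\star$ during an episode with probability $O(L^{-2})$, so $J\ge1-1/L$.

*Proof of the claim.* We first record what holds while all $g_e>0$ and the goal has not been reached.

The logits in $W$, and also $\theta_{e_+}$ in early stages, are at most $B+|W_0|+1$. Row sums are zero, so Lemma 1 applies with a constant $c_0$. In early stages $p\ge c_0$ as well. Set $D=0$ when $p\ge L^{-1/2}$, and $D=\partial_{e_+}J$ otherwise. The second case occurs only in the last stage, where Lemma 1(b) applies. Thus $D\ge0$ and
$$|\partial_{e_+}J-D|\le\zeta,\qquad|\partial_eJ|\le D/L+\zeta\ \ (e\in W),\qquad|\partial_eJ|\le L^5p_eD+\zeta\ \ (\text{all }e).\tag{5}$$

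The active row is reached along a path of bounded length and constant probability. In the last stage we take this path in the spanning forest. Together with the definitions of the goals and of $g_{e_+}$, this gives
$$N_f\ge c,\qquad1-p_f\ge L^{-3},\qquad\theta_f\ge-(b+9)\log L.\tag{6}$$

Let $v=\nabla\sum_{e\in W_+}\log g_e$. We also have
$$v^\top Fv\ge c\sum_{e\in W_+}F_{ee}v_e^2.\tag{7}$$
Indeed, for any set of entries in one row, Cauchy–Schwarz gives
$$\sum p_ev_e^2-\Big(\sum p_ev_e\Big)^2\ge\Big(1-\sum p_e\Big)\sum p_ev_e^2 .$$
This handles every row except the gate row in the last stage. There, apply it to the entries in $W$, whose total probability is at most $1/2$. The cross terms with $e_+$ are nonnegative, because $v_{e_+}>0>v_e$.

Put $b_1=b+15$, $b_2=nb_1+5$ and $b_3=b_2+3$. Let $\tau$ be the first time one of the following occurs:

1. the goal is reached, or some $g_e\le0$;
2. a logit in the active row falls below $-b_1\log L$, or any logit falls below $-b_3\log L$;
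3. the squared stepsizes of this stage sum to at least $L^{b_2}$.

Each step moves a logit by at most $2/L$, so all logits are $O(\log L)$ up to $\tau$. Write $\mathsf S[\cdot]$ for the expected sum over the episodes of the stage before $\tau$. The hypothesis on $\sum\alpha_k$ makes $\mathsf S[\alpha\zeta]$ smaller than every power of $1/L$.

*Total drift and variance.* Optional stopping for $\theta_{e_+}$ gives $\mathsf S[\alpha D]=O(\log L)$. Then (1) and (5) give
$$\mathsf S[\alpha^2F_{ee}]=O(\log^2L),\qquad e\in W_+.\tag{8}$$

*Event 2 is unlikely.* Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E\,\Delta(e^{-\theta_e})\le e^{-\theta_e}\big(\alpha|\partial_eJ|+\alpha^2F_{ee}\big).$$
By (5) and $p_e\le e^{\theta_e}$, the first terms have expected sum at most $L^6$. For the second terms, $e^{-\theta_e}F_{ee}\le H$ always holds. In the active row, (6) also gives
$$e^{-\theta_e}F_{ee}\le N_fp_ee^{-\theta_e}=N_fp_fe^{-\theta_f}\le L^{b+12}F_{ff}.$$
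At time $\tau$, therefore, $\mathbb E e^{-\theta_e}\le L^{b_2+2}$ for all $e$. By (8), $\mathbb E e^{-\theta_e}\le L^{b+14}$ in the active row. Markov's inequality bounds the probability of event 2 by $O(1/L)$.

*Event 3 is unlikely.* Rows have at most $n$ entries, since $|\mathcal A|\le|\mathcal Q|$. Before $\tau$ we thus have $p_f\ge L^{-nb_1}/n$, and so $F_{ff}\ge cL^{-nb_1-3}$. By (8), $\mathsf S[\alpha^2]\le L^{b_2-1}$. Event 3 has probability at most $1/L$.

*The stage can be won.* Let $\Psi=\prod_{e\in W_+}g_e^\kappa$, where the integer $\kappa\geq1$ is at least $1/c$ for the constant in (7). Before $\tau$,
$$\operatorname{tr}(F\nabla^2\Psi)=\Psi\Big(\kappa^2v^\top Fv-\kappa\sum_{e\in W_+}F_{ee}v_e^2\Big)\ge0.$$
Up to $\tau$, the polynomial $\Psi$ and its derivatives are bounded by some $\ell=(\log L)^{O(1)}$. Whenever $D>0$, we have $\partial_{e_+}\Psi\ge0$. Taylor's formula and (5) therefore give
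$$\mathbb E\,\Delta\Psi\ge-C\ell\Big(\alpha D/L+\alpha\zeta+L^{-1}\alpha^2\sum_{e\in W_+}F_{ee}\Big).$$
The last term bounds the third-order remainder. Since $\Psi(\theta')=1$, summing yields $\mathbb E\Psi(\theta_\tau)\ge1-o(1)$.

If some $g_e\le0$ at $\tau$, then $|g_e|\le2/L$ and $|\Psi|=o(1)$. Events 2 and 3 contribute $O(\ell/L)$ to the expectation. The remaining event is a win with the stated bounds, and its probability is at least $1/(2\ell)$. ∎

## Appendix C. Results related to binary NMDPs

In this appendix $c,C$ depend only on $q$. The $o(1)$ terms refer to $L\to\infty$ with all other constants fixed.

### C.1 An exact formula for the update

Each row in use has two logits, $w_i$ and $-w_i$. We name the coordinates $w_i$ as follows:

- $x_\xi$ is the logit of moving to state $\xi$ on cue $\xi$;
- $y_s$ is the logit of playing $s$ in state $s$;
- $z_{s,o}$ is the logit of moving from $s$ to $s\chi(o)$ on letter $o$.

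Define
$$\bar x=\tfrac12\sum_\xi\tanh x_\xi,\qquad\bar y=\tfrac12\sum_s\tanh y_s,\qquad\bar z=\tfrac12\sum_{s,o}q(o)\tanh z_{s,o}.$$
Given the letters, the conditional mean of each variable in the chain $O_1,S_1,\dots,S_H,A_H$ is affine in the preceding one. Multiplying the slopes and averaging over the letters gives
$$J=\bar x\,\bar y\,\bar z^L.\tag{9}$$

From now on $Z_i$ is the score with respect to $w_i$. The update is $w\mapsto w+\eta RZ$ with $\eta=L^{-\lambda}/2$. We have
$$|Z_i|\le2H,\qquad F_i:=\mathbb EZ_i^2=N_i\operatorname{sech}^2w_i,\qquad|\partial_iJ|\le L\operatorname{sech}^2w_i .$$
It follows that $\mathbb E\,\Delta\cosh2w_i\le C\eta H\le1$. Starting from $w$, the maximal inequality gives
$$\mathbb P(|w_i|\text{ exceeds }v\text{ within }K\text{ episodes})\le(\cosh2w_i+K)/\cosh2v.\tag{10}$$

The probability of a trajectory factorizes over rows. For a nonempty set $I$ of distinct rows, the mixed derivative is therefore $\partial_I\mathbb P_w=\mathbb P_w\prod_{i\in I}Z_i$. Hence $\mathbb E\prod_IZ_i=0$ and $\mathbb E[R\prod_IZ_i]=\partial_IJ$. Since $R^2=1$, every polynomial $f$ that is affine in each coordinate satisfies
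$$\mathbb E\,\Delta f=\sum_{|I|\text{ odd}}\eta^{|I|}\,\partial_If\,\partial_IJ.\tag{11}$$

We may *reorient* the three groups of coordinates, multiplying them by signs with $\sigma_x\sigma_y\sigma_z^L=1$. This preserves (9) and (11).

### C.2 A submartingale and the settling of logits

Index the coordinates $z_{s,o}$ by $j$. Call a point *coherent* if all $z_j\ge1$ or all $z_j\le-1$. At any other point $|\bar z|\le1-c$, so every $\partial_IJ$ is exponentially small. We call such terms *negligible*. Over polynomially many episodes with logits $O(\log L)$, they contribute $o(1)$.

Put $X=x_++x_-$ and $Y=y_++y_-$, and define
$$\Phi=XY\Lambda,\qquad\Lambda=\begin{cases}\sum_jz_j,&L\text{ odd},\\ \sum_{j<l}z_jz_l,&L\text{ even}.\end{cases}$$
Let $d\in\{3,4\}$ be the degree of $\Phi$, and let $G=\sum_i|\partial_i\Phi\,\partial_iJ|$.

We have $X\bar x\ge0$ and $Y\bar y\ge0$. At a coherent point, a mixed derivative of $\Lambda$ either vanishes or has the sign of the same derivative of $\bar z^L$. Thus all terms of (11) for $\Phi$ are nonnegative there. Up to a negligible error, at every point,
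$$\mathbb E\,\Delta\Phi\ge\eta G.\tag{12}$$

Let $m_s=\mathbb P(S_1=s)$. Cue rows have $N_i=1/2$, the row $y_s$ has $N_i\ge m_s$, and the row $z_{s,o}$ has $N_i\ge m_sq(o)$. Call a row *busy* if $N_i\ge q_{\min}/4$.

The two probabilities $\mathbb P(S_1=s\mid O_1=\pm s)$ have mean $m_s$ and difference $\bar x$. Their logarithms differ by at most $2|X|$. The logarithmic mean is at most the arithmetic mean, so $|\bar x|\le2m_s|X|$. Also $|\bar y|\le|Y|$. At coherent points $|\Lambda|\ge1$ and $|\partial_j\Lambda|\ge1$, so differentiating (9) gives $|\partial_iJ|\le LF_i|\partial_i\Phi|$. Therefore, at coherent points,
$$(\partial_iJ)^2\le LF_iG.\tag{13}$$

Fix a scale $u=M\log L$, where $M\ge16\lambda$ is a constant, and write $\bar F=\sum_iF_i$. A *round of radius $r$*, with $u\le r\le13u$, starts at a point with $\|w\|_\infty\le r$. It ends when $\bar F\le e^{-2r-5u}$, when $\|w\|_\infty>r+4u$, or after $\lceil e^{2r+6u}\rceil$ episodes. It *ends well* if the first condition holds and the second does not.

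**Lemma 2.** *The expected sum of $\bar F$ over a round is at most $e^{u/4}$. The round ends well with probability $1-o(1)$, and in that case every busy row has $|w_i|\ge r+2u$.*

*Proof.* Let $\mathsf S$ denote the expected sum over the round. By (12), $\mathsf S[\eta G]\le Cu^4$. By (13), up to a negligible error,
$$\mathbb E\,\Delta(w_i^2)=2\eta w_i\partial_iJ+\eta^2F_i\ge\tfrac12\eta^2F_i-2Lw_i^2G.$$
Summing gives $\mathsf S[\bar F]\le CLu^6\eta^{-3}\le L^{3\lambda+2}\le e^{u/4}$.

If the round lasts its full length, the sum of $\bar F$ is at least $e^u$, which has probability $o(1)$. By (10), leaving the box also has probability $o(1)$. The last assertion follows from $F_i\ge N_ie^{-2|w_i|}$. ∎

We use the following consequence three times. Let $f$ be a product of $t$ factors $\pm w_i+b_i$ in distinct coordinates. Assume $|b_i|\le Cu$ and that the factors are positive at the start of a round. Stop at the time $\tau$ when the round ends or a factor becomes nonpositive. In the latter case $|f|=o(1)$, since steps are at most $2\eta H$. Let $\mathcal E$ be the event that the round ends well and all factors have stayed positive. Then
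$$\mathbb P(\mathcal E)\ge(Cu)^{-t}\,\mathbb Ef(w_\tau)-o(1).\tag{14}$$

### C.3 One attempt succeeds with constant probability

For $0<\epsilon\le1$, call a point

- *$\epsilon$-split* if $z_j\ge\epsilon u$ and $z_l\le-\epsilon u$ for some $j,l$;
- *$\epsilon$-aligned* if $|X|,|Y|,|z_j|\ge\epsilon u$ and $XYz_j^L>0$ for some $j$;
- *solved* if all $w_i\ge u$ after a reorientation.

**Lemma 3.** *With probability bounded below in terms of $\epsilon$ and $q$, a round from an $\epsilon$-aligned point ends well at a solved point. Likewise, a round from an $\epsilon$-split point ends well at an $(\epsilon/2)$-aligned point.*

*Proof.* From an aligned point $w'$, reorient so that $X,Y,z_j>0$. Take $f=\prod_i(w_i-w'_i+\epsilon u/2)$. While the factors are positive, $X$, $Y$ and $z_j$ remain positive. Every $\partial_IJ$ is then nonnegative or negligible. By (11) and (14), $\mathcal E$ has probability bounded below.

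On $\mathcal E$, every $w_i>-r-u$. The cue rows are busy, so by Lemma 2 both are at least $r+2u$. They then favor different states, which gives $m_\pm\ge1/4$. Thus every row is busy, and all $w_i\ge r+2u$.

From a split point, take the factors $z_j-\epsilon u/2$ and $-z_l-\epsilon u/2$, together with $w_i+r+u$ for the four cue and action rows. While these are positive, the point is incoherent, so (11) is negligible. By (14), $\mathcal E$ again has probability bounded below. On $\mathcal E$, the preceding argument gives $X,Y\ge u$, and also $z_j>\epsilon u/2$. ∎

**Lemma 4.** *There are $\kappa,\epsilon,c\in(0,1)$, depending only on $q$, with the following property. Start with $\|w\|_\infty\le\kappa u$ and run rounds of radii $u$ and $5u$. With probability at least $c$, both end well and the final point is $\epsilon$-split or $\epsilon$-aligned.*

*Proof.* Stop if the first round does not end well. Let $\Gamma$ be the expected sum of $\eta G$ over both rounds. The constant $\gamma\in(0,1)$ below is chosen in Case 2, independently of $\kappa$.

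*Case 1: $\Gamma\ge\gamma u^d$.* Initially $|\Phi|\le C\kappa^du^d$. For small $\kappa$, (12) shows that the final value of $\Phi$ has mean at least $\gamma u^d/2$. Since $|\Phi|\le Cu^d$, it is at least $\gamma u^d/4$ with probability at least $c\gamma$. By Lemma 2 we may also require that both rounds end well.

On this event, some term $XYz_j$ or $XYz_jz_l$ of $\Phi$ is at least $c\gamma u^d$. Each factor of this term has modulus at least $\epsilon u$, for a constant $\epsilon$. If $L$ is odd, or if $L$ is even and $XY>0$, the point is aligned. Otherwise $z_jz_l<0$, and the point is split.

*Case 2: $\Gamma<\gamma u^d$.* Suppose the first round ends well. Let $s$ be the state favored by the row $x_+$, and let $z_1,z_2$ be two letter rows of $s$. The four rows $x_+,y_s,z_1,z_2$ are busy, so their moduli lie in $[3u,5u]$. Let $\sigma,\sigma',\sigma''$ be the signs of the first three. For the second round, take
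$$f=(\sigma x_+-u)(\sigma'y_s-u)(\sigma''z_1-u)(6u-\sigma''z_2).$$
Initially $f\ge u^4$. While the factors are positive, the four rows stay busy. We claim that each of them then satisfies, up to a negligible error,
$$|\partial_iJ|\le Cu^{1-d}G+CLe^{-u}\bar F.\tag{15}$$
Only coherent points need checking, and there are three possibilities.

- Suppose $i\ne z_2$ and $|z_2|\le u/2$. Then $|\partial_iJ|\le4Le^{-2u}$ and $\bar F\ge ce^{-u}$.
- Suppose $i\ne x_+$ and $|X|\le u/2$. Then $x_+$ and $x_-$ have opposite signs and moduli at least $u/2$. So $|\bar x|\le e^{-u}$ and $|\partial_iJ|\le CLe^{-u}F_i$. The same holds if $i\ne y_s$ and $|Y|\le u/2$.
- In all remaining cases $|\partial_i\Phi|\ge(u/2)^{d-1}$, so $|\partial_iJ|\le Cu^{1-d}G$.

Let $\mathsf S$ be the expected sum over the second round before $\tau$, averaged also over the first round. By (15) and Lemma 2, each of the four rows satisfies $\mathsf S[\eta|\partial_iJ|]\le C\gamma u+o(1)$. Summing the increments of $w_i^2$ then gives $\mathsf S[\eta^2F_i]\le Cu^2$.

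For $|I|=3$ we have $|\partial_IJ|=|\mathbb E[R\prod_IZ_i]|\le2H\sum_{i\in I}F_i$. The third-order terms of (11) therefore total at most $C\eta Hu^3=o(1)$. The first-order terms total at most $(C\gamma+o(1))u^4$. Hence
$$\mathbb Ef(w_\tau)\ge(1-C\gamma-o(1))u^4.$$
Choose $\gamma$ with $C\gamma\le1/2$. By (14), $\mathbb P(\mathcal E)\ge c$. On $\mathcal E$ we have $\sigma''z_1>u$ and $\sigma''z_2<6u$, while Lemma 2 gives $|z_2|\ge7u$. So the point is split. ∎

### C.4 Proof of Theorem 3

(a) An *attempt at scale $u$* consists of rounds of radii $u,5u,9u,13u$. It stops early if a round ends badly or ends at a solved point. By Lemmas 3 and 4, from any point with $\|w\|_\infty\le\kappa u$, it reaches a solved point with probability at least some $c_1>0$ that depends only on $q$. It lasts at most $5e^{32u}$ episodes and ends with $\|w\|_\infty\le18u$.

Take $u_1=16\lambda\log L$ and $u_{j+1}=18u_j/\kappa$. The initial point is a valid start at scale $u_1$, and each failed attempt ends at a valid start for the next. After $j=\lceil c_1^{-1}\log(2/\delta)\rceil$ attempts, the probability of failure is at most $\delta/2$. The total number of episodes is less than $e^{33u_j}\le L^{\lambda(2/\delta)^C}$.

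It remains to show that success persists. Reorient at the solved point. While all $w_i\ge u/2$, formula (9) gives
$$J\ge(1-2e^{-u})^{L+2}\ge1-1/L,\qquad\partial_iJ\ge c\operatorname{sech}^2w_i\ge\eta F_i.$$
Hence $\mathbb E\,\Delta(e^{-w_i})\le e^{-w_i}(-\eta\,\partial_iJ+\eta^2F_i)\le0$ in this region. The supermartingale $\sum_ie^{-w_i}$ starts below $Ce^{-u}$. The probability of ever leaving the region is therefore at most $Ce^{-u/2}\le\delta/2$.

(b) Take any two letter rows $z_1,z_2$, put $\ell=\frac14\log L$, and let $f=(z_1+\ell)(\ell-z_2)$. While both factors are positive, $|\bar z|\le1-cL^{-1/2}$. So $|J|$ and all $|\partial_iJ|$ are at most $e^{-c\sqrt L}$.

Stop after $\lceil L^b\rceil$ episodes, when a factor becomes nonpositive, or when $\|w\|_\infty>b\log L$. By (11), the stopped value of $f$ has mean $(1+o(1))\ell^2$. The second kind of stop contributes $o(1)$ to this mean, and by (10) so does the third. Throughout, $f\le(\frac54b\log L+1)^2$. Both factors therefore stay positive for all $\lceil L^b\rceil$ episodes with probability at least $1/(25b^2)-o(1)$. ∎
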